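# Truthful Auctions for Many Goods with Heterogeneous Externalities on Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Cheng, Xu and Deng introduced auctions in which a bidder's budget depends on what her rivals win. They treated one divisible good, with each budget proportional to the rivals' total share. They left open heterogeneous externalities, and externalities that act on valuations and budgets together.

We show that heterogeneous externalities cost only a constant factor, for any number of bidders and divisible goods. Each budget may be any public, continuous, nonnegative, concave function of the rivals' bundles that is complement-free across rivals. This includes every nonnegative affine budget. Each bidder's value is a private number times a public, continuous, monotone, concave, complement-free function of her own bundle. We give a deterministic, truthful and individually rational mechanism that obtains $1/480$ of the optimal liquid welfare. We do not claim polynomial running time.

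For the second question the answer is negative. When externalities act on both valuations and budgets, no truthful and individually rational mechanism for $n$ bidders beats $1/(n-1)$, even with one good, public linear externalities and randomization. This is tight up to a constant factor.

## 1 Introduction

What a bidder is prepared to spend often depends on how her competitors fare. An advertiser may release more money when a close rival wins prominent slots, and ignore what an unrelated firm wins. Zheng et al. [15] formalized such effects as *externalities on budgets*. In their model one divisible good is sold, and bidder $i$ has budget $\alpha_i\sum_{j\ne i}x_j$. They measure efficiency by liquid welfare, which counts each bidder's value up to her budget. They give a truthful $1/3$-approximation and show that no truthful mechanism beats $1/2$.

Their mechanism relies on a special feature of that model. Once the whole good is allocated, the budget equals $\alpha_i(1-x_i)$, a function of the bidder's own share, and one price clears the market. This feature disappears when it matters *who* wins *what*.

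Three difficulties then arise. First, it can be efficient to give goods to a bidder who does not value them, because this raises other budgets. Her bid can steer such gifts. Second, a bidder with a higher valuation needs fewer goods to exhaust her budget, yet truthfulness forbids giving her less. Third, the best gifts for a random sample of bidders may raise no budget outside the sample. So the usual approach of learning from one group and selling to another does not apply directly.

### 1.1 Our Contributions

We keep the information structure of [15]: each bidder has one private number, and the externalities are public.

- **A reduction that removes the externalities** (Theorem 1). We replace the interdependent budgets by individual spending limits. A bidder's limit is her expected marginal contribution to a randomly weighted optimization over other bidders. One allocation of gifts funds all the average limits at once.

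- **A constant approximation for many goods** (Theorem 2). For concave, complement-free valuations and budgets, as defined in Section 2, a deterministic truthful and individually rational mechanism achieves ratio $1/480$. No large-market assumption is needed, and the network of externalities is arbitrary. If the budget functions are private too, almost the same ratio holds with incentives and individual rationality in expectation, provided the seller may occasionally pay bidders (Corollary 1).

- **An impossibility for joint externalities** (Theorem 3). Nonnegative linear externalities allow a constant ratio when they act only on budgets or only on valuations. When they act on both, the optimal ratio lies between $1/(2n)$ and $1/(n-1)$.

We have not optimized the constant. In the model of [15] itself, their ratio of $1/3$ is better.

### 1.2 Related Work

**Mechanism Design with Budget Constraints.** Dobzinski and Paes Leme [4] introduced liquid welfare and gave a $1/2$-approximation for one divisible good with public budgets. Lu and Xiao improved this ratio [11] and treated several goods in large markets [12]. Fotakis et al. [8] studied submodular combinatorial auctions. Some of these works allow multi-dimensional private valuations, but all have fixed budgets. Goel et al. [9] let a bidder's ability to pay depend on her own allocation.

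**Auctions with Externalities.** Externalities on valuations have been studied since Jehiel et al. [10]. The closest work to ours is [15]. We know of no published constant guarantee for heterogeneous externalities on budgets in markets with many goods. A related incentive problem, in which a report helps a rival, arises in impartial selection [1] and with interdependent values [5, 6].

**Techniques.** We borrow the following ideas.

- Separating those who vote from those who may receive comes from [1, 5].
- Identity (1) below is an instance of the envelope theorem [13].
- Comparing with an independent copy, to handle subadditive valuations, is due to Feldman et al. [7].
- For constant limits, the sale rule of Section 4.1 is the quasi-linear Eisenberg–Gale program [3]. For one good it is then the uniform-price auction of [4], up to ties.
- Random charges that deter inflated budgets are due to Bhattacharya et al. [2].

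### 1.3 Paper Organization

Section 2 defines the model. Section 3 constructs the spending limits. Section 4 gives the mechanism and the impossibility result, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

There are $n\ge2$ bidders and $m$ divisible goods, each in unit supply. The set of allocations is
$$X=\Big\{x\in[0,1]^{n\times m}:\ \sum_i x_{ik}\le1\text{ for every good }k\Big\}.$$
Row $x_i$ is the bundle of bidder $i$. For a set $S$ of bidders, $x|_S$ is $x$ with all rows outside $S$ set to zero. For a set $K$ of goods, $x_i|_K$ is defined likewise.

Bidder $i$ has a private *valuation* $v_i\ge0$, and her value for a bundle is $v_i\,a_i(x_i)$. We call $a_i(x_i)$ her *quantity*; it might be a number of clicks. Her *budget* is $B_i(x)$. The functions $a_i$ and $B_i$ are public and satisfy the following assumptions.

**(V)** The function $a_i:[0,1]^m\to\mathbb R_{\ge0}$ is continuous, concave and nondecreasing, with $a_i(0)=0$. It is complement-free across goods:
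$$a_i(x_i)\le a_i(x_i|_K)+a_i(x_i|_{[m]\setminus K})\quad\text{for all }x_i\text{ and }K.$$

**(B)** The function $B_i:X\to\mathbb R_{\ge0}$ is continuous and concave, and does not depend on $x_i$. It is complement-free across bidders:
$$B_i(x)\le B_i(x|_S)+B_i(x|_{[n]\setminus S})\quad\text{for all }x\text{ and }S.$$

Additive and fractional unit-demand quantities satisfy (V). Assumption (B) holds for
$$B_i(x)=\beta_i+\sum_{j\ne i}\sum_k\alpha_{ijk}x_{jk}$$
with coefficients of either sign, provided $B_i\ge0$ on $X$. It also holds for any continuous, nonnegative, nondecreasing concave function of a nonnegatively weighted sum of the rivals' shares. The model of [15] has $m=1$, $a_i(x_i)=x_i$, $\beta_i=0$ and $\alpha_{ij1}=\alpha_i$.

A mechanism maps a bid profile $b$ to an allocation $x(b)$ and payments $p(b)$. Bidder $i$'s utility is
$$u_i(b;v_i)=\begin{cases}v_i\,a_i(x_i(b))-p_i(b)&\text{if }p_i(b)\le B_i(x(b)),\\-\infty&\text{otherwise.}\end{cases}$$

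**Definition 1 (Truthfulness).** A mechanism is truthful if $u_i(v_i,b_{-i};v_i)\ge u_i(b;v_i)$ for all $i$, $v_i$ and $b$.

**Definition 2 (Individual Rationality).** A mechanism is individually rational if $u_i(v_i,b_{-i};v_i)\ge0$ for all $i$, $v_i$ and $b_{-i}$.

**Definition 3 (Liquid Welfare).** The liquid welfare of $x$ is
$$\mathrm{LW}(x)=\sum_i\min\{v_i\,a_i(x_i),\,B_i(x)\}.$$

Let $\mathrm{OPT}=\max_{x\in X}\mathrm{LW}(x)$. A mechanism is a *$\rho$-approximation* if truthful bidding always yields liquid welfare at least $\rho\cdot\mathrm{OPT}$. For randomized mechanisms, the versions of these notions *in expectation* use expected utility and expected liquid welfare. From now on, $v$ also denotes the bid profile.

## 3 From Externalities to Individual Spending Limits

This section sets payments aside. We define a random experiment and derive gifts and spending limits from it. The mechanism will use only averages over the experiment, so it will be deterministic.

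**Roles.** Each bidder independently draws one of four roles.

| Role | Set | Probability |
|---|---|---|
| receiver | $R$ | $1/2$ |
| voter | $T$ | $1/4$ |
| buyer | $A$ | $1/8$ |
| idle | | $1/8$ |

Each bidder also draws an independent number $s_i$, uniform on $(0,1]$. Her *weight* is $t_i=s_i$ if she is a voter, and $t_i=0$ otherwise. For $j\notin R$, let $t^j=(s_j,t_{-j})$. This is the weight vector that would result if $j$ were a voter.

**Plans.** A *plan* is a pair $(y,z)\in X\times X$ with $y=y|_R$. The gifts $y$ create budgets, and the consumption $z$ creates value. Each uses its own copy of the supply; we scale them down in Section 4. Define
$$\ell_i(y,z)=\min\{v_i\,a_i(z_i),\,B_i(y)\},\qquad W(t)=\max_{(y,z)}\ \sum_{i\notin R}t_i\,\ell_i(y,z).$$
Let $(y(t),z(t))$ be the lexicographically smallest maximizer, and write $\ell_i(t)=\ell_i(y(t),z(t))$. The maximizer exists by compactness and is a Borel function of $t$. It does not depend on the bid or budget function of any bidder with weight zero. We suppress its dependence on $R$.

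**Gifts and limits.** The *average gift* is $\bar y=\mathbb E[y(t)]\in X$. Given $R$ and $A$, the *spending limit* of buyer $j\in A$ is the function
$$\mu_j(w)=\mathbb E\big[\ell_j(t^j)\,\big|\,R,A\big],\qquad\text{computed with $j$'s bid set to }w.$$
Finally, let
$$\bar\mu_j=\mathbb E\big[\mathbf 1\{j\in A\}\,\mu_j(v_j)\big],\qquad G(R,A)=\max_{z\in X}\sum_{j\in A}\min\{v_j\,a_j(z_j),\,\mu_j(v_j)\}.$$
Thus $G(R,A)$ is the optimal liquid welfare of a market without externalities, in which the buyers have budgets $\mu_j(v_j)$.

**Theorem 1.** *Under (V) and (B), the following hold at every bid profile.*

- **(P1)** *Each function $\mu_j$ is nonnegative, continuous and nondecreasing, and is determined without any buyer's bid. The bundle $\bar y_j$ does not depend on $v_j$.*
- **(P2)** *The gifts fund the limits: $B_j(\bar y)\ge2\bar\mu_j$ for every $j$.*
- **(P3)** *The limits are large: $\sum_j\bar\mu_j\ge\mathrm{OPT}/32$.*
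- **(P4)** *The buyers can be served together: $\mathbb E[G(R,A)]\ge\frac15\sum_j\bar\mu_j$.*

We use two identities. The function $s\mapsto W(s,t_{-j})$ is a maximum of affine functions with bounded slopes. It is therefore convex and Lipschitz, and $\ell_j(s,t_{-j})$ is a subgradient at $s$. Hence
$$\int_0^1\ell_j(s,t_{-j})\,ds=W(1,t_{-j})-W(0,t_{-j}).\tag{1}$$

Next, given $j\notin R$, the pair $(R,t^j)$ is independent of $j$'s role. She is half as likely to be a buyer as a voter, and $t^j=t$ when she is a voter. Hence
$$\bar\mu_j=\mathbb E\big[\mathbf 1\{j\in A\}\,\ell_j(t^j)\big]=\tfrac12\,\mathbb E\big[\mathbf 1\{j\in T\}\,\ell_j(t)\big].\tag{2}$$

*Proof of (P1).* Nonnegativity is clear. By (1),
$$\mu_j(w)=\mathbb E\big[W(1,t_{-j})-W(0,t_{-j})\,\big|\,R,A\big].\tag{3}$$
The first term is nondecreasing in $j$'s bid $w$, and is Lipschitz in $w$ with constant $a_j(1,\dots,1)$. The second term does not depend on $w$. All other buyers have weight zero, so their bids do not appear.

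The bundle $y_j(t)$ is zero unless $j\in R$. When $j\in R$, her bid is not used. So $\bar y_j$ does not depend on $v_j$. ∎

*Proof of (P2).* By concavity, nonnegativity and (2),
$$B_j(\bar y)\ge\mathbb E[B_j(y(t))]\ge\mathbb E\big[\mathbf 1\{j\in T\}\,\ell_j(t)\big]=2\bar\mu_j.\qquad∎$$

*Proof of (P3).* Let $x^*$ be an optimal allocation, and consider the plan $(x^*|_R,\,x^*)$. Condition on $i\in T$. Then $R$ is a uniformly random subset of $[n]\setminus\{i\}$, and so is its complement $R'$ in that set. By (B),
$$B_i(x^*|_R)+B_i(x^*|_{R'})\ge B_i(x^*).$$
For $c,d,d'\ge0$ we have $\min\{c,d\}+\min\{c,d'\}\ge\min\{c,d+d'\}$. It follows that
$$\mathbb E\big[\ell_i(x^*|_R,x^*)\,\big|\,i\in T\big]\ge\tfrac12\min\{v_i\,a_i(x_i^*),\,B_i(x^*)\}.$$
Now $\Pr[i\in T]=1/4$, and $s_i$ is independent of the roles with mean $1/2$. Therefore $\mathbb E[W(t)]\ge\mathrm{OPT}/16$. Weights are at most one, so $\sum_{j\in T}\ell_j(t)\ge W(t)$. Summing (2) over $j$ proves the claim. ∎

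Property (P4) is the main step. Buyer $j$ earns her limit through the bundle $z_j(t^j)$, but different buyers use different plans. They might all be counting on the same good. The next lemma bounds this congestion.

For the rest of the section, fix $v$ and condition on $R$. For $j\in A$, define
$$h_{jk}(A)=\mathbb E\big[z_{jk}(t^j)\,\big|\,A\big]\in[0,1],\qquad H_{jk}(A)=\sum_{i\in A\setminus\{j\}}h_{ik}(A).$$
So $H_{jk}(A)$ is the total claim of the other buyers on good $k$.

**Lemma 1 (Congestion).** *For every $j\notin R$ and every good $k$,*
$$\mathbb E\big[H_{jk}(A)\,\big|\,j\in A,\ t^j\big]\le\tfrac32.$$

*Proof.* Condition on $j\in A$ and on $t^j$. This reveals the voter set $T$. Let $D=[n]\setminus(R\cup T\cup\{j\})$. Each bidder in $D$ is independently a buyer or idle, with probability $1/2$ each, and $A\setminus\{j\}\subseteq D$.

After drawing $A$, run the rest of the experiment afresh. Each bidder outside $R\cup A$ independently joins a new voter set $\hat T$ with probability $2/3$, and every bidder draws a new number $\hat s_i$. Let $\hat t$ be the resulting weights, and let $\hat t^{\,i}=(\hat s_i,\hat t_{-i})$. This is the law of the original experiment given only $R$ and $A$. So the expectation in the lemma equals
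$$\sum_{i\in D}\mathbb E\big[\mathbf 1\{i\in A\}\,z_{ik}(\hat t^{\,i})\big].$$

In this two-stage experiment, the new roles are still independent across bidders. Hence $\hat t^{\,i}$ is independent of $i$'s new role. A bidder $i\in D$ lies in $A$ with probability $1/2$, and in $\hat T$ with probability $\frac12\cdot\frac23=\frac13$. In the latter case $\hat t^{\,i}=\hat t$. The sum therefore equals
$$\frac32\;\mathbb E\Big[\sum_{i\in D\cap\hat T}z_{ik}(\hat t)\Big].$$
This is at most $3/2$, because $z(\hat t)\in X$. ∎

*Proof of (P4).* Fix $j\notin R$ and condition on $j\in A$. Given $t^j$, draw an independent copy $A'$ of $A$. That is, $A'$ consists of $j$ and a fresh uniformly random subset of the set $D$ above. Let
$$K=\{k:\ H_{jk}(A)\le H_{jk}(A')\},\qquad\tilde z_j(A)=\tfrac25\,\mathbb E\big[\,z_j(t^j)|_K\ \big|\ A\big].$$
We do this separately for each buyer, and give the other bidders empty bundles.

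*Feasibility.* Apply Markov's inequality to $1+H_{jk}(A')$. By Lemma 1,
$$\Pr[k\in K\mid A,t^j]\le\frac{5/2}{1+H_{jk}(A)}.$$
Therefore
$$\tilde z_{jk}(A)\le\frac{h_{jk}(A)}{1+H_{jk}(A)}.$$
Since $h_{jk}(A)\le1$, the denominator is at least $\sum_{i\in A}h_{ik}(A)$. Summing over $j\in A$ shows that $\tilde z(A)\in X$ for every $A$.

*Value.* Let
$$g_j=\min\big\{v_j\,a_j(z_j(t^j)|_K),\ \ell_j(t^j)\big\}.$$
Define $K'$ and $g_j'$ by exchanging $A$ and $A'$. Then $K\cup K'=[m]$. By (V) and $\ell_j(t^j)\le v_j\,a_j(z_j(t^j))$, we get $g_j+g_j'\ge\ell_j(t^j)$. Given $j\in A$ and $t^j$, the sets $A$ and $A'$ are exchangeable. Hence
$$\mathbb E[g_j\mid j\in A]\ge\tfrac12\,\mathbb E[\ell_j(t^j)\mid j\in A].\tag{4}$$

Concavity and $a_j(0)=0$ give $v_j\,a_j(\tilde z_j(A))\ge\frac25\,\mathbb E[g_j\mid A]$. Also $\mu_j(v_j)=\mathbb E[\ell_j(t^j)\mid A]\ge\mathbb E[g_j\mid A]$. Since $\tilde z(A)$ is feasible,
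$$G(R,A)\ge\frac25\sum_{j\in A}\mathbb E[g_j\mid A].$$
Average over $A$, apply (4), and average over $R$. This gives $\mathbb E[G(R,A)]\ge\frac15\sum_j\bar\mu_j$. ∎

## 4 A 1/480-Approximation Truthful Mechanism

By Theorem 1, it remains to sell the goods to buyers who have individual limits. These limits rise with the buyers' own bids, so an auction for fixed budgets is not enough. We give a sale rule that handles them, and obtain our main result.

**Theorem 2.** *Consider any number of bidders and divisible goods, with private valuations $v_i$ and public functions $a_i$ and $B_i$ satisfying (V) and (B). There is a deterministic, truthful and individually rational mechanism with nonnegative payments that is a $1/480$-approximation for liquid welfare.*

### 4.1 Mechanism Design

**The sale rule.** Let $Q\subseteq\mathbb R_{\ge0}^A$ be a nonempty compact convex set of quantity vectors. Let each $\mu_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuous and nondecreasing. Define
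$$\varphi_j(v_j,r)=\max\{w\in[0,v_j]:\ wr\le\mu_j(w)\}.$$
This is the highest bid up to $v_j$ whose limit would pay for quantity $r$ at that bid. It is nonincreasing in $r$, so the objective
$$\Psi(q)=\sum_{j\in A}\int_0^{q_j}\varphi_j(v_j,r)\,dr$$
is concave and continuous. The sale rule returns the unique maximizer $q(v)$ of $\Psi$ over $Q$ that has the smallest Euclidean norm.

**Lemma 2 (Sale Rule).** *For each $j\in A$, properties (a) and (b) hold, and the outcome satisfies (c).*

- **(a)** *The quantity $q_j(v)$ does not decrease when $v_j$ is raised, or when $\mu_j$ is raised pointwise.*
- **(b)** $\displaystyle\int_0^{v_j}\big(q_j(v)-q_j(w,v_{-j})\big)\,dw\le\mu_j(v_j)$.
- **(c)** $\displaystyle\sum_{i\in A}\min\{v_iq_i(v),\mu_i(v_i)\}\ge\frac12\max_{q^*\in Q}\sum_{i\in A}\min\{v_iq_i^*,\mu_i(v_i)\}$.

The proof is in Appendix A.1.

**Mechanism 1 (Gifts and Sales).** Given bids $v$:

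1. Compute the average gift $\bar y$ and, for every pair $(R,A)$, the buyers' limits $\mu_j$.

2. For every $(R,A)$, run the sale rule on the compact convex set
$$Q_A=\{q\in\mathbb R^A_{\ge0}:\ \text{some }z\in X\text{ has }a_j(z_j)\ge q_j\text{ for all }j\in A\}.$$
Let $q^{R,A}$ be the result, extended by zero outside $A$. Fix an allocation $z^{R,A}\in X$ that provides at least these quantities. Set $\bar q=\mathbb E[q^{R,A}]$ and $\bar z=\mathbb E[z^{R,A}]$.

3. Set bidder $j$'s target quantity to
$$\tau_j(v)=\max\big\{a_j(\tfrac13\bar y_j),\ \tfrac23\bar q_j\big\}.$$
Give her $x_j=\frac13\bar y_j+\frac23\gamma_j\bar z_j$, where $\gamma_j\in[0,1]$ is the smallest number for which $a_j(x_j)=\tau_j(v)$.

4. Charge her
$$p_j=\int_0^{v_j}\big(\tau_j(v)-\tau_j(w,v_{-j})\big)\,dw.$$

The number $\gamma_j$ exists by continuity. At $\gamma_j=0$, her quantity is $a_j(\frac13\bar y_j)\le\tau_j$. At $\gamma_j=1$, it is at least $a_j(\frac13\bar y_j)$ by monotonicity, and at least $\frac23a_j(\bar z_j)\ge\frac23\bar q_j$ by concavity. The allocation is feasible because
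$$x=\tfrac13\bar y+\tfrac23z',\qquad\text{where }z'=(\gamma_j\bar z_j)_j\in X.\tag{5}$$

**The Role of the Idle Bidders.** A plan cannot distinguish an idle bidder from a buyer. So even after we fix the plan that earns a buyer her limit, her competitors remain random, and Lemma 1 applies. Without idle bidders, the receivers and voters would determine the buyers, and that argument would fail.

### 4.2 Theoretical Guarantees of the Mechanism

We verify monotonicity, budget feasibility and the approximation ratio in turn.

**Lemma 3 (Monotonicity).** *The quantity $a_j(x_j)=\tau_j(v)$ is nondecreasing in $v_j$.*

*Proof.* By (P1), the term $a_j(\frac13\bar y_j)$ does not depend on $v_j$. If $j\notin A$, then $q_j^{R,A}=0$. If $j\in A$, then by (P1) changing $v_j$ changes none of the limit functions. So $q_j^{R,A}$ is nondecreasing by Lemma 2(a). The distribution of $(R,A)$ does not depend on the bids, so $\bar q_j$ and $\tau_j$ are nondecreasing. ∎

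**Lemma 4 (Budget Feasibility).** *At every bid profile, $0\le p_j\le\frac23\bar\mu_j\le B_j(x)$.*

*Proof.* The first inequality follows from Lemma 3. Taking the maximum with a constant cannot enlarge an increment. So for $w\le v_j$,
$$\tau_j(v)-\tau_j(w,v_{-j})\le\tfrac23\big(\bar q_j(v)-\bar q_j(w,v_{-j})\big).$$
Integrate over $w$, and apply Lemma 2(b) to each $(R,A)$ with $j\in A$. This gives $p_j\le\frac23\bar\mu_j$.

By (5), concavity and nonnegativity, $B_j(x)\ge\frac13B_j(\bar y)$. By (P2), this is at least $\frac23\bar\mu_j$. ∎

**Lemma 5 (Approximation).** $\mathrm{LW}(x)\ge\mathrm{OPT}/480$.

*Proof.* We have $a_j(x_j)\ge\frac23\bar q_j$ and $B_j(x)\ge\frac23\bar\mu_j$. Therefore
$$\begin{aligned}
\mathrm{LW}(x)&\ge\frac23\sum_j\min\{v_j\bar q_j,\ \bar\mu_j\}\\
&\ge\frac23\,\mathbb E\Big[\sum_{j\in A}\min\{v_jq_j^{R,A},\ \mu_j(v_j)\}\Big]&&\text{by concavity of the minimum}\\
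&\ge\frac13\,\mathbb E[G(R,A)]&&\text{by Lemma 2(c)}\\
&\ge\frac1{15}\sum_j\bar\mu_j&&\text{by (P4)}\\
&\ge\frac{\mathrm{OPT}}{480}&&\text{by (P3).}\qquad∎
\end{aligned}$$

Theorem 2 follows from Lemmas 3–5 and Myerson's lemma (Appendix B).

The mechanism also never rewards a bidder for understating her budget function. Overstatement can be deterred by the method of [2]. This gives the following extension, proved in Appendix A.2.

**Corollary 1 (Private Externalities).** *Suppose each bidder privately knows both $v_i$ and $B_i$, where true and reported budget functions satisfy (B), and the public $a_i$ satisfy (V). For every $\varepsilon\in(0,1)$, there is a mechanism that is truthful, individually rational and a $(1-\varepsilon)/480$-approximation, all in expectation. It never charges a truthful bidder more than her budget, and it pays money to bidders with probability at most $\varepsilon$.*

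### 4.3 Upper Bounds on the Approximation Ratio

The upper bound of $1/2$ from [15] applies to our model, since it contains theirs. We now show that two relaxations of the model rule out any constant ratio.

**Lemma 6 (Concavity Is Needed).** *If concavity is dropped from (B), no deterministic truthful and individually rational mechanism has a positive approximation ratio, even for two bidders and one good.*

*Proof.* Suppose the ratio is $\rho>0$. Let $a_1(x_1)=x_1$, $v_2=0$, and
$$B_1(x)=1+\frac2\rho\max\Big\{0,\ 1-\frac{1-x_2}{\rho}\Big\}.$$
At $v_1=1$ we have $\mathrm{OPT}=1$, so the mechanism sets $x_1\ge\rho$. By monotonicity (Appendix B), $x_1\ge\rho$ for all larger $v_1$. Then $x_2\le1-\rho$, so $B_1(x)=1$ and $\mathrm{LW}(x)\le1$. But $\mathrm{OPT}\to1+2/\rho$ as $v_1\to\infty$, a contradiction. ∎

Next we allow externalities on valuations. Bidder $i$'s value becomes $v_i\,a_i(x)$, where $a_i$ is a public, nonnegative linear function of the whole allocation.

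With fixed budgets, this still allows a constant ratio. Apply Lemma 2 with $Q=\{(a_i(x))_i:x\in X\}$ and with each $\mu_i$ equal to the fixed budget. Together with Myerson's lemma, this gives a truthful $1/2$-approximation. The two kinds of externality cannot be handled together, however.

**Theorem 3.** *Let the $a_i$ and $B_i$ be public nonnegative linear functions of the whole allocation, with $B_i$ independent of $x_i$. No mechanism that is truthful and individually rational in expectation has a ratio above $1/(n-1)$, even for one good. A deterministic truthful and individually rational mechanism achieves $1/(2n)$.*

*Proof.* For the upper bound, take one good and a large number $M$. Set
$$a_i(x)=\sum_{j\le i}x_j,\qquad B_i(x)=M^i\,x_{i+1}\quad(i<n),\qquad B_n=0.$$
For $0\le r\le n-1$, let $v^{(r)}$ be the profile in which bidders $1,\dots,r$ have valuation $M^n$ and the others have valuation zero. Suppose the mechanism has ratio $\rho$, and let $x^{(r)}$ be its expected allocation at $v^{(r)}$.

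Fix $r\ge1$. The allocation with $x_1=1/M$ and $x_{r+1}=1-1/M$ shows that $\mathrm{OPT}\ge M^r(1-1/M)$. In any allocation, the bidders $i<r$ have total budget at most $M^{r-1}$, and the bidders $i>r$ have no value. Hence
$$M^r\,x^{(r)}_{r+1}+M^{r-1}\ge\rho M^r(1-1/M),$$
which gives $x^{(r)}_{r+1}\ge\rho-2/M$.

The profile $v^{(r)}$ is obtained from $v^{(r-1)}$ by raising bidder $r$'s valuation. By monotonicity, $\sum_{j\le r}x_j^{(r)}\ge\sum_{j\le r}x_j^{(r-1)}$. Therefore
$$\sum_{j\le r+1}x^{(r)}_j\ \ge\ \sum_{j\le r}x_j^{(r-1)}+\rho-\frac2M.$$
Chaining these inequalities for $r=1,\dots,n-1$ gives $1\ge(n-1)(\rho-2/M)$. Letting $M\to\infty$ yields $\rho\le1/(n-1)$.

For the positive part, choose for each $i$ one allocation that maximizes $a_i$ and one that maximizes $B_i$. Output the average of these $2n$ allocations and charge nothing. The bids are ignored. Each bidder receives at least $1/(2n)$ of her largest possible value and of her largest possible budget. ∎

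## 5 Conclusion

With one private number per bidder, concave and complement-free externalities on budgets cost only a constant factor of liquid welfare. This holds for any network of bidders and any number of divisible goods with concave, complement-free valuations. Adding externalities on valuations lowers the optimal ratio to $\Theta(1/n)$, already in the linear case. These results address the two extensions proposed in [15].

Several questions remain open. The best constant lies between $1/480$ and $1/2$. Our mechanism averages over exponentially many assignments of roles, and we do not give a polynomial-time version. We also do not know whether a constant ratio survives when budgets have complementarities across rivals, or when the quantity functions $a_i$ are private.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 2

**(a)** Either change raises $\varphi_j$ pointwise. So the new objective is $\Psi'(q)=\Psi(q)+\Delta(q_j)$ for a nondecreasing function $\Delta$. Let $q$ and $q'$ be the old and new outcomes, and suppose $q'_j<q_j$. Then
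$$\Psi'(q)=\Psi(q)+\Delta(q_j)\ge\Psi(q')+\Delta(q'_j)=\Psi'(q').$$
Since $q'$ maximizes $\Psi'$, equality holds, and so $\Psi(q)=\Psi(q')$. Thus both points maximize both objectives. The minimum-norm rule then forces $q=q'$, a contradiction.

**(b)** Let $q=q(v)$ and $w_0=\varphi_j(v_j,q_j)$. We claim that the outcome is still $q$ when $j$ bids any $v'_j\in(w_0,v_j]$.

By the definition of $w_0$, every $w\in[v'_j,v_j]$ satisfies $wq_j>\mu_j(w)$. By continuity and compactness, there is a neighborhood of $q_j$ on which $wr>\mu_j(w)$ for all these $w$. For $r$ in that neighborhood, $\varphi_j(v'_j,r)=\varphi_j(v_j,r)$.

The old and new objectives therefore differ by a constant near $q$. So $q$ is a local maximizer of the new concave objective, hence a global one, and the two sets of maximizers coincide near $q$. It follows that $q$ locally minimizes the norm on the new set of maximizers. That set is convex, so $q$ is its minimum-norm point. This proves the claim.

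The integrand in (b) thus vanishes on $(w_0,v_j]$ and is at most $q_j$ elsewhere. The integral is at most
$$w_0q_j\le\mu_j(w_0)\le\mu_j(v_j).$$

**(c)** Let $q=q(v)$ and $U=\{j\in A:v_jq_j<\mu_j(v_j)\}$. The left side of (c) is
$$L=\sum_{j\in U}v_jq_j+\sum_{j\in A\setminus U}\mu_j(v_j).$$
Fix $q^*\in Q$, and move from $q$ to $(1-\delta)q+\delta q^*$ for small $\delta>0$.

For $j\in U$, we have $\varphi_j(v_j,r)=v_j$ for $r$ near $q_j$. So her term of $\Psi$ changes by $\delta v_j(q_j^*-q_j)$.

For $j\notin U$, the new quantity is at least $(1-\delta)q_j$, and $0\le\varphi_j(v_j,r)\le\mu_j(v_j)/r$ for $r>0$. So her term changes by at least $\mu_j(v_j)\ln(1-\delta)$.

The total change is nonpositive because $q$ is optimal. Dividing by $\delta$ and letting $\delta\to0$ gives $\sum_{j\in U}v_jq_j^*\le L$. Hence
$$\sum_{j\in A}\min\{v_jq_j^*,\mu_j(v_j)\}\le\sum_{j\in U}v_jq_j^*+\sum_{j\in A\setminus U}\mu_j(v_j)\le2L.\qquad∎$$

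### A.2 Proof of Corollary 1

With probability $1-\varepsilon$, run Mechanism 1 on the reports $(\hat v_i,\hat B_i)$. Otherwise run an audit: draw $x$ uniformly from $X$ and a uniform sign $\sigma\in\{-1,1\}$, allocate $x$, and charge each bidder $\sigma\hat B_i(x)$.

Suppose $\hat B_j>B_j$ somewhere on $X$. By continuity this holds on a set of positive measure. The audit then exceeds $j$'s budget with positive probability, and her expected utility is $-\infty$.

So assume $\hat B_j\le B_j$. Every charge is then affordable. The audit has expected payment zero, and gives her a nonnegative expected value that does not depend on her report.

In Mechanism 1, for a fixed $\hat B_j$, her best bid is $v_j$. It gives utility
$$\int_0^{v_j}\tau_j(w,\hat v_{-j})\,dw\ge0.$$
Neither $\bar y_j$ nor the limits of her fellow buyers depend on $\hat B_j$. By (3), her own limit rises pointwise with $\hat B_j$. By Lemma 2(a), so does $\tau_j$. Reporting $\hat B_j=B_j$ is therefore optimal.

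The approximation ratio follows from Lemma 5, since liquid welfare in the audit is nonnegative. ∎

## B Myerson's Lemma

We use the following form of the result in [14]. Fix the other bids, and let $\tau(w)$ and $p(w)$ be a bidder's expected quantity and payment when she bids $w$.

**Lemma 7.** *Suppose the budget functions are public.*

1. *Suppose $\tau$ is nondecreasing, $p(w)=\int_0^w(\tau(w)-\tau(r))\,dr$, and no payment exceeds the budget. Then bidding the true valuation $v$ is optimal, and gives utility $\int_0^v\tau(r)\,dr\ge0$.*
2. *If the mechanism is truthful and individually rational in expectation, then $\tau$ is nondecreasing.*

*Proof.* In part 1, bidding $w$ instead of $v$ loses $\int_w^v(\tau(r)-\tau(w))\,dr\ge0$.

In part 2, individual rationality implies that payments almost surely respect budgets at every bid profile. Budgets do not depend on valuations, so every deviation is affordable. Adding the incentive constraints between valuations $v$ and $w$ gives $(v-w)(\tau(v)-\tau(w))\ge0$. ∎
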